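\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\bn}{\bm n}
\newcommand{\bh}{\bm h}
\newcommand{\bmu}{{\bm\mu}}
\newcommand{\bnu}{{\bm\nu}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Supervised and unsupervised Dense Associative Memories under full replica symmetry breaking: the free energy beyond the leading order}
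\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dense Associative Memories trained on noisy examples of $K\sim\alpha N^{P-1}$ archetypes, with or without a teacher, were analysed by Albanese, Alessandrelli, Annibale and Barra at one step of replica symmetry breaking, to leading order in $N$ and under self-averaging assumptions. For every even $P\ge4$ we remove the assumptions and go beyond the leading order. At every load, temperature, dataset size and dataset quality, we express the free energy, up to an error $o(\sqrt{\ln N/N})$, through that of a Gaussian $P$-spin glass in a random field. The formula contains a term of order $\sqrt{\ln N/N}$, caused by the competition among archetypes, which the usual separation of signal and noise misses. Its coefficient is explicit in terms of the Parisi measure, also in phases where several archetypes condense together. Where a single archetype is retrieved, we prove that the logarithm of the partition function has Gumbel fluctuations on an explicit scale of order $\sqrt{N/\ln N}$. For clean or large datasets this covers almost every point of the retrieval region, whatever the number of steps of replica symmetry breaking.
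\end{abstract}

\section{Introduction}

The Hopfield network \cite{Hopfield} stores patterns as low-energy states of a disordered spin system, and its phase diagram was computed with spin-glass methods by Amit, Gutfreund and Sompolinsky \cite{AGS}. If the $N$ neurons interact in groups of $P$, the number of patterns that can be stored grows to order $N^{P-1}$ \cite{Gardner,Newman}. Such networks are now called Dense Associative Memories \cite{KH}.

A network that learns does not see the patterns, or archetypes, but only $M$ noisy examples of each, of quality $r$. The examples are either grouped by a teacher (supervised protocol) or presented without labels (unsupervised protocol). The replica symmetric theory of both protocols is in \cite{RS}. Albanese, Alessandrelli, Annibale and Barra \cite[Propositions 1 and 2]{AAAB} then derived the limiting free energy at one step of replica symmetry breaking (RSB). They keep one archetype, replace all the others by Gaussian noise through a heuristic use of the central limit theorem, and assume that the order parameters concentrate.

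On the rigorous side, Bovier and Niederhauser \cite{BN} studied the dense network with $r=1$. They proved that there is a glass transition and that the free energy concentrates within $N^{-1/2+\eps}$. For $P=2$, the existence of the limit \cite{BD} and its value \cite{CCM,Ali} have recently been established, and Gaussian fluctuations are known at high temperature, see e.g.\ \cite{CL}. For Gaussian spin glasses with a ferromagnetic term or finitely many Mattis terms the limit is given in \cite{ChenFerro,CI}. In an external field \cite{CDP} or in a ferromagnetic regime \cite{DK}, the logarithm of the partition function of an even-spin glass has Gaussian fluctuations of order $\sqrt N$.

The trained network behaves differently. It has polynomially many retrieval states. Their free energies agree to leading order, and the most favourable fluctuation dominates. Selection of a state by finite-size fluctuations is familiar from the Hopfield model with finitely many patterns \cite{Kulske}. We compute its effect at saturation, with no restriction on the Parisi measure.

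Our main result, Theorem~\ref{thm:main}, holds for both protocols and all values of the parameters. It gives the limit of the free energy as a full-RSB formula, of which the functionals of \cite{AAAB} are restrictions (after one correction, see Remark~\ref{rem:source}). It also gives the term of order $\sqrt{\ln N/N}$ by which the network exceeds its Gaussian counterpart at finite size. The coefficient is the ground-state energy of a nonhierarchical generalized random energy model in the sense of Bolthausen and Kistler \cite{BK}, with variances determined by the Parisi measure. Theorem~\ref{thm:gumbel} goes down to the scale of the fluctuations and proves a Gumbel law when a single archetype is retrieved.

Several tools are borrowed. The Gaussian replacement is Lindeberg's method, used for spin glasses in \cite{CH}; expansions in a single pattern appear in \cite{BN}, and the idea of retaining finitely many patterns in \cite{BD}. Lemma~\ref{lem:chaos} adapts W.-K.~Chen's chaos theorems and their proofs \cite{ChenDis,ChenChaos,ChenVar}. Their combination with Gaussian integration by parts follows \cite{CDP}, and its use for local tail estimates is in the spirit of \cite{NV}. The decorrelation of different archetypes adapts Chatterjee's proof of superconcentration \cite{Chatterjee}. Noisy examples need a further ingredient, since one must know the effect of changing the data at one site without knowing the Gibbs weights. We obtain it in Lemma~\ref{lem:site} by transporting a Gaussian field hidden in the couplings.

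In Section~\ref{sec:free} we define the two protocols and prove the expansion of the free energy. Section~\ref{sec:fluct} treats the fluctuations, and Section~\ref{sec:concl} lists what remains open. The lemmas and corollaries are proved in the Appendix.

\section{Free energy of supervised and unsupervised dense associative memories}
\label{sec:free}

We introduce the model in Sec.~\ref{sec:model}, prove the main theorem in Sec.~\ref{sec:analysis} and discuss its consequences in Sec.~\ref{sec:results}.

\subsection{Model and definitions}
\label{sec:model}

Fix an even $P\ge4$, an integer $M\ge1$, $r\in(0,1]$ and $\alpha,\beta>0$, and let $K=\lfloor\alpha N^{P-1}\rfloor$. Constants $C$ do not depend on $N$. The archetypes $\xi_i^\mu$ ($i\le N$, $\mu\le K$) are independent uniform signs. The examples are $\eta_i^{\mu,a}=\xi_i^\mu\chi_i^{\mu,a}$ ($a\le M$), where the $\chi_i^{\mu,a}$ are further independent signs of mean $r$. We call the examples of one archetype a \emph{class}. As in \cite{AAAB}, set
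\[
\rho=\frac{1-r^2}{Mr^2},\qquad \rho_P=\frac{1-r^{2P}}{Mr^{2P}},\qquad \cR=r^2(1+\rho),\qquad \beta'=\frac{2\beta}{P!},\qquad \gamma=\frac{P!\,\alpha}2 .
\]

\begin{definition}
In the unsupervised protocol let $d=M$ and $x_i^\mu=\cR^{-1/2}(\eta_i^{\mu,a})_{a\le M}$. In the supervised protocol let $d=1$ and $x_i^\mu=\cR^{-1/2}M^{-1}\sum_a\eta_i^{\mu,a}$. In both cases the partition function is
\begin{equation}
Z_N=\sum_{\sigma\in\{\pm1\}^N}\exp\sum_{\mu\le K}\mathcal E_\mu(\sigma),\qquad
\mathcal E_\mu(\sigma)=\frac{\beta}{dN^{P-1}}\sum_{a\le d}\ \sum_{i_1<\dots<i_P}\ \prod_{l\le P}x^\mu_{i_l,a}\sigma_{i_l}.
\end{equation}
\end{definition}

These are the two models of \cite{AAAB}. We omit the customary factor $-1/\beta$ and call $N^{-1}\ln Z_N$ the free energy. The $x_i^\mu$ are independent copies of a symmetric vector $x$, which takes finitely many values in the cube $\cB=[-\cR^{-1/2},\cR^{-1/2}]^d$. Put
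\[
\hat n^\mu(\sigma)=\frac1N\sum_ix_i^\mu\sigma_i,\qquad R(\sigma,\tau)=\frac1N\sum_i\sigma_i\tau_i,\qquad U(n)=\frac{\beta'}{2d}\sum_{a\le d}n_a^P,\qquad V(q)=vq^P,
\]
where
\begin{equation}\label{eq:v}
v=\frac{\gamma\beta'^2}{2d^2}\sum_{a,b}(\E x_ax_b)^P=\frac{\gamma\beta'^2}2\times
\begin{cases}(1+\rho_P)/(1+\rho)^P&\text{unsupervised,}\\ 1&\text{supervised.}\end{cases}
\end{equation}

\begin{definition}
Let $G$ be an array of $N^P$ independent standard Gaussians, independent of the data, and let $\E_H$ denote the average over the Gaussian disorder only. For $\bh\in\R^N$ set
\[
H(\sigma)=\frac{\sqrt v}{N^{(P-1)/2}}\sum_{i_1,\dots,i_P}G_{i_1\dots i_P}\sigma_{i_1}\cdots\sigma_{i_P},\qquad F(\bh)=\ln\sum_\sigma e^{H(\sigma)+\bh\cdot\sigma}.
\]
For a bounded random variable $h$, let $\cP_N(h)=N^{-1}\E F(\bh)$, where the $h_i$ are independent copies of $h$. For a distribution function $\zeta$ on $[0,1]$, let $\Phi_\zeta(q,y)$ solve the Parisi equation
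\[
\partial_q\Phi_\zeta+\tfrac12V''(q)\big(\Phi_\zeta''+\zeta(q)\Phi_\zeta'^{\,2}\big)=0,\qquad \Phi_\zeta(1,y)=\ln2\cosh y,
\]
where primes on $\Phi_\zeta$ denote derivatives in $y$. Finally let
\[
\cP(h)=\min_\zeta\Big\{\E\Phi_\zeta(0,h)-\frac12\int_0^1\zeta(q)\,qV''(q)\,dq\Big\}.
\]
We write $\Phi$ for $\Phi_\zeta$ at the minimizer (the Parisi measure), $q_0$ for the minimum of its support, and $z$ for a centred Gaussian of variance $V'(q_0)$, independent of $h$.
\end{definition}

We use the following known facts.
\begin{itemize}
\item[(P1)] The function $\Phi_\zeta(q,\cdot)$ is even and smooth, with $|\Phi_\zeta'|\le1$, $0<\Phi_\zeta''\le1$ and bounded higher derivatives. The minimizer is unique \cite{AC,JT}.
\item[(P2)] For all $\zeta$ and $\bh$ one has Guerra's bound $\E_HF(\bh)\le\sum_i\Phi_\zeta(0,h_i)-\frac N2\int\zeta qV''dq$ \cite{Guerra}, so $\cP_N\le\cP$. Moreover $\cP_N(h)\to\cP(h)$; see \cite{Tal06}, \cite[Ch.~14]{TalBook} and, for random fields, also \cite{CI}.
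\item[(P3)] The first- and second-order optimality conditions at $q_0$ read \cite{ChenChaos,ChenVar}
\[
\E\Phi'(q_0,h+z)^2=q_0,\qquad V''(q_0)\,\E\Phi''(q_0,h+z)^2\le1 .
\]
\end{itemize}
Write $\bh\Rightarrow h$ if the vectors $\bh\in\R^N$ are deterministic, have uniformly bounded entries, and their empirical law converges to the law of $h$. Then $N^{-1}\E_HF(\bh)\to\cP(h)$, because $\E_HF$ is symmetric and $1$-Lipschitz in each entry. Also, $\lambda\mapsto\cP(h+\lambda g)$ is convex and is touched from above at $0$ by a smooth function. Hence
\begin{equation}\label{eq:der}
\frac d{d\lambda}\cP(h+\lambda g)\Big|_{\lambda=0}=\E\, g\,\Phi'(0,h).
\end{equation}

Let now $(h,h')$ be a bounded pair with equal marginals. For $|w|\le V'(q_0)$ put
\[
\cC(w)=\E\,\Phi(q_0,h+z)\,\Phi(q_0,h'+z'),
\]
where $(z,z')$ is a centred Gaussian pair, independent of $(h,h')$, with variances $V'(q_0)$ and covariance $w$. Gaussian integration by parts gives $\cC'=\E\Phi'\Phi'$ and $\cC''=\E\Phi''\Phi''$. By (P3), $|\cC'|\le q_0$ and $0\le V''(q_0)\cC''\le1$. So for $t\in[0,1]$ the map $u\mapsto\cC'(tV'(u))$ sends $[-q_0,q_0]$ into itself, with slope at most $tV''(u)/V''(q_0)<1$ in the interior. It has a unique fixed point
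\begin{equation}\label{eq:ut}
u_t=\cC'(tV'(u_t)),
\end{equation}
which is continuous on $[0,1]$ and locally Lipschitz on $[0,1)$.

\begin{definition}
The covariance associated with $(h,h')$ is
\begin{equation}\label{eq:c}
c(h,h')=\cC(V'(u_1))-\big(\E\Phi(0,h)\big)^2-(P-1)V(u_1).
\end{equation}
\end{definition}

By \eqref{eq:ut}, the $t$-derivative of $\cC(tV'(u_t))-t(P-1)V(u_t)$ is $V(u_t)$. Also $\Phi(0,y)=\E\Phi(q_0,y+z)$. Therefore
\begin{equation}\label{eq:split}
c=c_H+c_x,\qquad c_H(h,h')=\int_0^1V(u_t)\,dt,\qquad c_x(h,h')=\Cov\big(\Phi(0,h),\Phi(0,h')\big).
\end{equation}
If $h,h'$ are independent and symmetric, then $u_t=0$ and $c=0$. If $h'=h\not\equiv0$, then $u_1=q_0$ and $u_0=\E\Phi'(0,h)^2>0$, so $c_H>0$.

\begin{definition}
Let $\bn=(n^1,\dots,n^k)\in(\R^d)^k$; we call the $n^j$ its \emph{blocks}. With independent copies $x^j$ of $x$, set $h_{\bn}=\sum_j\nabla U(n^j)\cdot x^j$ and
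\[
\cG(\bn)=\cP(h_{\bn})-(P-1)\sum_jU(n^j),\qquad \cG_N(\bn)=\cP_N(h_{\bn})-(P-1)\sum_jU(n^j),\qquad f=\sup_{k,\bn}\cG(\bn).
\]
For $A\subseteq\{1,\dots,k\}$, let $h_{\bn}^A$ be obtained from $h_{\bn}$ by resampling the $x^j$ with $j\notin A$. Put
\[
c_A=c(h_{\bn},h_{\bn}^A),\qquad s_S^2=\sum_{A\subseteq S}(-1)^{|S\setminus A|}c_A .
\]
Then $s_\emptyset^2=0$, and we shall see that $s_S^2\ge0$. Define
\begin{equation}\label{eq:kappa}
\kappa(\bn)=\max\Big\{\sum_Ss_Sy_S\ :\ \sum_{S\subseteq A}y_S^2\le|A|\ \text{ for all }A\subseteq\{1,\dots,k\}\Big\}.
\end{equation}
\end{definition}

Every unit vector $y$ with $y_\emptyset=0$ is admissible. Hence $\kappa(\bn)^2\ge c(h_{\bn},h_{\bn})$, which is positive unless $h_{\bn}\equiv0$.

\subsection{Full-RSB analysis via moderate deviations}
\label{sec:analysis}

\begin{theorem}\label{thm:main}
For both protocols and all $P,M,r,\alpha,\beta$ as above, there is an integer $L$ such that $f=\max_{\cB^L}\cG$, the function $\kappa$ is continuous on $\cB^L$, and
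\begin{equation}\label{eq:main}
\E\left|\frac1N\ln Z_N-\max_{\bn\in\cB^L}\Big\{\cG_N(\bn)+\kappa(\bn)\sqrt{\frac{2\ln K}N}\Big\}\right|=o\Big(\sqrt{\frac{\ln N}N}\Big).
\end{equation}
In particular $N^{-1}\ln Z_N\to f$ in $L^1$.
\end{theorem}

The proof rests on four lemmas. The first one replaces the crosstalk by Gaussian noise but keeps the energy wells of all $K$ classes. For $\delta>0$ let
\[
\Omega_\mu=\{\sigma:|\hat n^\mu(\sigma)|_\infty>\delta\},\qquad W_\mu=NU(\hat n^\mu)\one_{\Omega_\mu},\qquad \tilde Z_N=\sum_\sigma\exp\Big(H(\sigma)+\sum_{\mu\le K}W_\mu(\sigma)\Big).
\]

\begin{lemma}\label{lem:gauss}
For every sufficiently small $\delta$ there are $L$ and $C$ such that, for large $N$:
\begin{itemize}
\item[(i)] with probability at least $1-e^{-N}$, no $\sigma$ belongs to more than $L$ of the sets $\Omega_\mu$;
\item[(ii)] $|\E\phi(\ln Z_N)-\E\phi(\ln\tilde Z_N)|\le C\max_{1\le j\le3}\|\phi^{(j)}\|_\infty$ for every $\phi\in C^3(\R)$ with these derivatives bounded.
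\end{itemize}
\end{lemma}

Let $G'$ be an independent copy of $G$ and $G^t=tG+\sqrt{1-t^2}\,G'$. We write $\langle\cdot\rangle_t$ for the product of two Gibbs measures, with disorder and fields $(G,\bh)$ and $(G^t,\bh')$, and $R$ for the overlap between them.

\begin{lemma}\label{lem:chaos}
Let $(\bh,\bh')\Rightarrow(h,h')$ jointly, with equal marginals. Suppose that $0<t<1$, or that $t=1$ and neither $h-h'$ nor $h+h'$ vanishes identically. For each $\eps>0$ there is $C$ such that, for large $N$,
\[
\E_H\big\langle\one\{|R-u_t|\ge\eps\}\big\rangle_t\le e^{-N/C}.
\]
\end{lemma}

\begin{lemma}\label{lem:site}
Let $\bh\Rightarrow h\not\equiv0$. Suppose that $h_i=\bar h_N$ on a set $I$ of sites, with $|I|/N\to p>0$ and $\bar h_N\to\bar h$. If $u_N\to u$, then for $i\in I$
\[
\limsup_N\ \E_H\big[F(\bh+u_N\bm e_i)-F(\bh)\big]\le\Phi(0,\bar h+u)-\Phi(0,\bar h).
\]
\end{lemma}

Set $\ell=\sqrt{2\ln K}$. A probability is \emph{negligible} if it is $O(N^{-D})$ for every $D$. We say that $Y_N=o(\lambda_N)$ \emph{overwhelmingly} if $\Prob(|Y_N|>\eps\lambda_N)$ is negligible for every $\eps>0$. Random vectors $Y_N$ are \emph{moderately Gaussian} with covariance $\Sigma$ if
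\[
\ell^{-2}\ln\E\, e^{\ell\,\lambda\cdot Y_N}\to\tfrac12\lambda\cdot\Sigma\lambda\quad\text{for every }\lambda .
\]
By the G\"artner--Ellis theorem, $Y_N/\ell$ then satisfies the large deviation principle with speed $\ell^2$ and the quadratic rate function of the possibly degenerate law $\mathcal N(0,\Sigma)$.

\begin{lemma}\label{lem:mdp}
Let $h^1,\dots,h^J$ be linear forms in $(x^1,\dots,x^m)$ that have the same law, and let the linear forms $h_N^j$ converge to $h^j$. Let $F_j$ be the value of $F$ at the fields $h^j_N(x_i^1,\dots,x_i^m)$, $i\le N$. Then
\[
N^{-1/2}\big((F_j-\E_HF_j)_{j\le J},\ (\E_HF_j-\E F_j)_{j\le J}\big)
\]
is moderately Gaussian. Its covariance is block diagonal, with blocks $(c_H(h^j,h^{j'}))_{j,j'}$ and $(c_x(h^j,h^{j'}))_{j,j'}$.
\end{lemma}

The lemmas are proved in Appendices~\ref{app:gauss}--\ref{app:mdp}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: linearization.} For a tuple $\bmu=(\mu_1,\dots,\mu_k)$ of distinct classes put
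\begin{equation}\label{eq:X}
X_\bmu(\bn)=\ln\sum_\sigma\exp\Big(H(\sigma)+N\sum_{j\le k}\big[\nabla U(n^j)\cdot\hat n^{\mu_j}(\sigma)-(P-1)U(n^j)\big]\Big).
\end{equation}
Its mean is $N\cG_N(\bn)$. By Gaussian concentration and bounded differences, the variables
\[
\bar X_\bmu(\bn)=N^{-1/2}\big(X_\bmu(\bn)-N\cG_N(\bn)\big)
\]
are sub-Gaussian, uniformly in $N$ and in bounded $\bn$. The functions $\cG_N$ are uniformly Lipschitz on bounded sets, so $\cG_N\to\cG$ locally uniformly.

By Jensen's inequality, the presence of a block $n^j$ raises $\cP_N$ by at most $\ln\E e^{\nabla U(n^j)\cdot x}\le C|n^j|^{2P-2}$. This is less than $(P-1)U(n^j)$ for small $n^j\ne0$. We can therefore fix $\delta$, and then $L$, so that Lemma~\ref{lem:gauss} holds and
\begin{equation}\label{eq:gap}
\text{setting to zero a block with $0<|n^j|_\infty<3d\delta$ strictly increases $\cG_N$ and $\cG$.}
\end{equation}

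The square bracket in \eqref{eq:X} is the tangent plane of the convex function $U$ at $n^j$. It lies below $U(\hat n^{\mu_j})$, and within $C|\hat n^{\mu_j}-n^j|^2$ of it if $n^j\in\cB$. If $|n^j|_\infty\ge2d\delta$, it is nonpositive outside $\Omega_{\mu_j}$. Since all $W_\mu$ are nonnegative,
\begin{equation}\label{eq:lower}
\ln\tilde Z_N\ge\max_\bmu X_\bmu(\bn)\quad\text{if every nonzero block has }|n^j|_\infty\ge2d\delta .
\end{equation}
Let $\cB_N$ consist of $0$ and the points of $\cB\cap N^{-1/2}\mathbb Z^d$ with $|n|_\infty\ge\delta/2$. On the event of Lemma~\ref{lem:gauss}(i), choose for each $\sigma$ an $L$-tuple containing every $\mu$ with $\sigma\in\Omega_\mu$. Round the corresponding $\hat n^\mu(\sigma)$ to $\cB_N$ and take the other blocks to be zero. There are polynomially many possible outcomes, so
\begin{equation}\label{eq:upper}
\ln\tilde Z_N\le\max_{\bn\in\cB_N^L}\max_\bmu X_\bmu(\bn)+C\ln N .
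\end{equation}

\emph{Step 2: the maximum over tuples.} Fix $\bn\in\cB^L$. We show that
\begin{equation}\label{eq:Xi}
\Xi_N(\bn):=\ell^{-1}\max_\bmu\bar X_\bmu(\bn)\longrightarrow\kappa(\bn)\quad\text{in }L^1 .
\end{equation}
Define
\[
\bar X_{\bmu,A}=\E\big[\bar X_\bmu(\bn)\,\big|\,G,(x^{\mu_j})_{j\in A}\big],\qquad Y_{\bmu,S}=\sum_{A\subseteq S}(-1)^{|S\setminus A|}\bar X_{\bmu,A},
\]
so that $\bar X_\bmu(\bn)=\sum_SY_{\bmu,S}$. Let $\bmu$ and $\bnu$ agree in the positions of a set $B$ and share no other class.

Approximate $\bar X_{\bmu,A}$ by the average of $J$ copies of $\bar X_\bmu(\bn)$, in each of which the classes in positions outside $A$ are replaced by fresh ones. Do the same for $\bar X_{\bnu,A'}$. By bounded differences the error is centred and sub-Gaussian with variance proxy $C/J$. By Lemma~\ref{lem:mdp} the averages are jointly moderately Gaussian. By H\"older's inequality we may let $J\to\infty$ after $N\to\infty$. Thus all the $\bar X_{\bmu,A}$ and $\bar X_{\bnu,A'}$ are jointly moderately Gaussian, with covariance $c_{A\cap A'}$ within one tuple and $c_{A\cap A'\cap B}$ across the two.

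Since $c_A=\sum_{S\subseteq A}s_S^2$, M\"obius inversion shows that the $Y$'s are jointly moderately Gaussian with the following covariance. Both $Y_{\bmu,S}$ and $Y_{\bnu,S}$ have variance $s_S^2$, which is therefore nonnegative. Their covariance is $s_S^2\one\{S\subseteq B\}$. Components with different $S$ are uncorrelated.

For the upper bound, note that $(Y_{\bmu,S})_{S\subseteq A}$ depends on $\bmu$ only through $(\mu_j)_{j\in A}$, which takes at most $K^{|A|}$ values. Moreover
\[
\Prob\Big(\sum_{S\subseteq A,\ s_S>0}\frac{Y_{\bmu,S}^2}{\ell^2s_S^2}\ge|A|+\eps\Big)\le K^{-|A|-\eps+o(1)},
\]
and the components with $s_S=0$ are overwhelmingly $o(\ell)$. A union bound gives $(\Xi_N-\kappa)_+\to0$ in probability. The convergence holds in $L^1$ because $\Xi_N$ is bounded in $L^2$.

For the lower bound, let $y$ attain \eqref{eq:kappa}, with $y_S=0$ when $s_S=0$. Split the classes into $L$ pools of size $\lfloor K/L\rfloor$. Let $Q$ count the tuples with $\mu_j$ in the $j$-th pool and $|Y_{\bmu,S}/\ell-s_Sy_S|<\eps$ for all $S$. For large $N$,
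\[
\E Q\ge K^{L-|y|^2-\eps},\qquad \E Q^2\le\sum_BK^{2L-|B|-2|y|^2+\sum_{S\subseteq B}y_S^2+C\eps}\le2^LK^{2L-2|y|^2+C\eps}.
\]
By the Cauchy--Schwarz inequality, $\Prob(\Xi_N\ge\kappa-2^L\eps)\ge\Prob(Q>0)\ge K^{-C\eps}$.

We now use \cite[Theorem 6.7]{BLM}: if a function $g$ of independent variables satisfies $\sum_l(g-\inf_{x_l}g)^2\le D$, then $\Prob(g>\E g+t)\le e^{-t^2/2D}$. Given $G$, this applies to $\max_\bmu\bar X_\bmu(\bn)$ with $D=C$, because only the $LN$ entries of a maximizing tuple can lower the maximum. The conditional mean is a $\sqrt v$-Lipschitz function of $G$. Hence $\Prob(\Xi_N\ge\E\Xi_N+t)\le2K^{-t^2/C}$. Comparing the two bounds gives $\liminf\E\Xi_N\ge\kappa-C\sqrt\eps$, and \eqref{eq:Xi} follows.

\emph{Step 3: uniformity.} If $\bn_N$ and $\bn_N'$ have the same limit, Lemma~\ref{lem:mdp} with $h^1=h^2$ gives
\begin{equation}\label{eq:equi}
\bar X_\bmu(\bn_N)-\bar X_\bmu(\bn_N')=o(\ell)\quad\text{overwhelmingly.}
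\end{equation}
By compactness, for all $\eps,D>0$ there is $\eps'>0$ such that, for large $N$,
\[
\Prob\big(|\bar X_\bmu(\bn)-\bar X_\bmu(\bn')|>\eps\ell\big)\le N^{-D}\quad\text{for all }\bn,\bn'\in\cB^L\text{ with }|\bn-\bn'|\le\eps'.
\]
A union bound over tuples and \eqref{eq:Xi} give $|\kappa(\bn)-\kappa(\bn')|\le\eps$, so $\kappa$ is continuous. Next apply \eqref{eq:Xi} on a finite $\eps'$-net and take a union bound over tuples and grid points. This gives $\max_{\cB_N^L}|\Xi_N-\kappa|\to0$, and likewise $\Xi_N(\bn_N)\to\kappa(\bn)$ whenever $\bn_N\to\bn$. Both limits hold in $L^1$, since the variables are bounded in $L^2$.

\emph{Step 4: conclusion.} Let $f_N$ be the maximum in \eqref{eq:main}. By \eqref{eq:upper} and Step 3, $\E(\ln\tilde Z_N-Nf_N)_+=o(\ell\sqrt N)$. The exceptional event of Lemma~\ref{lem:gauss}(i) is harmless, as $\ln\tilde Z_N$ has polynomially bounded second moment.

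Let $\bn_N$ attain $f_N$, and pass to any convergent subsequence. The limit maximizes $\cG$ on $\cB^L$, so by \eqref{eq:gap} its nonzero blocks have norm at least $3d\delta$. Set to zero the blocks of $\bn_N$ that tend to zero. This does not decrease $\cG_N$ and changes $\kappa$ by $o(1)$. Now \eqref{eq:lower} and Step 3 give $\E(\ln\tilde Z_N-Nf_N)_-=o(\ell\sqrt N)$.

Lemma~\ref{lem:gauss}(ii) with $\phi(y)=\sqrt{1+(y-Nf_N)^2}$ yields \eqref{eq:main}. Finally, \eqref{eq:gap} and \eqref{eq:lower} hold for any number of blocks. They give $\cG(\bn)\le\lim N^{-1}\E\ln\tilde Z_N=\max_{\cB^L}\cG$ for all $k$ and $\bn\in(\R^d)^k$.
\end{proof}

\subsection{Results}
\label{sec:results}

Call $\{(\alpha,\beta):f>\cP(0)\}$ the \emph{retrieval region}. Let $\kappa_*$ be the largest value of $\kappa$ among the maximizers of $\cG$ in $\cB^L$. It is positive throughout the retrieval region.

\begin{corollary}\label{cor:explicit}
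For all values of the parameters,
\[
\frac1N\E\ln Z_N\le f+(\kappa_*+o(1))\sqrt{\frac{2(P-1)\ln N}N}.
\]
Equality holds if $4P(P-1)v<1$.
\end{corollary}

The proof is in Appendix~\ref{app:explicit}.

\begin{remark}\label{rem:source}
Restrict $\cG$ to one block with equal coordinates, and restrict the Parisi measure to the form $\theta\delta_{\bar q_1}+(1-\theta)\delta_{\bar q_2}$. This gives the functionals of \cite[Propositions 1 and 2]{AAAB}, whose example magnetization is ours divided by $\sqrt{1+\rho}$. There is one difference: their unsupervised formula has $(1+\sqrt{\rho_P})^2$ where \eqref{eq:v} has $1+\rho_P$. It arises because two uncorrelated Gaussian terms are represented there by the same variable. The covariance \eqref{eq:cov} below shows that $1+\rho_P$ is the correct factor.
\end{remark}

\begin{remark}
If one fixed tuple of classes is retained and the others are replaced by Gaussian noise, Steps 1 and 3 give the maximum of $\cG_N$ with no term $\kappa$. The usual separation of signal and noise therefore misses a term of order $\sqrt{\ln N/N}$ throughout the retrieval region.
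\end{remark}

\begin{remark}\label{rem:multi}
One archetype is not always enough, even at leading order. Take the supervised protocol with $M$ even and $r<1$, so that $p_0=\Prob(x=0)>0$, and let $m_0=\E|x|$. We have $\E|h|\le\cP(h)\le\E|h|+\ln2+v/2$. So one block gives at most $\frac{\beta'}2m_0^P+\ln2+v/2$, whereas $\cG(m_0,p_0m_0)\ge\frac{\beta'}2m_0^P(1+p_0^P)$. For large $\beta$ and then small $\alpha$, every maximizer has at least two nonzero blocks. Theorem~\ref{thm:main} covers these phases too.
\end{remark}

\section{Fluctuations in the retrieval phase}
\label{sec:fluct}

We now identify the limit law of $\ln Z_N$ in the situation considered in \cite{AAAB}, where one archetype is retrieved.

\subsection{Definitions}

\begin{definition}
The network is in the \emph{single-archetype phase} if there is $\bar n\in\R^d\setminus\{0\}$ such that every $\bn$ with $\cG(\bn)=f$ has exactly one nonzero block, equal to $\pm\bar n$. In this case we set $h=\nabla U(\bar n)\cdot x$ and
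\begin{equation}\label{eq:s}
s^2=\Var\big[\Phi(q_0,h+z)\big]-(P-1)\,v\,q_0^P .
\end{equation}
\end{definition}

Here $h\not\equiv0$, since $\cG(\bar n)>\cG(0)$. By \eqref{eq:c}--\eqref{eq:kappa}, $\kappa_*=s$ and $s^2=s_H^2+s_x^2$, where $s_H^2=c_H(h,h)>0$ and $s_x^2=c_x(h,h)$.

\subsection{Full-RSB analysis via extreme values}

\begin{theorem}\label{thm:gumbel}
In the single-archetype phase there are deterministic numbers $b_N$ such that, for every $y\in\R$,
\[
\lim_{N\to\infty}\Prob\Big(\ln Z_N\le b_N+y\,s\sqrt{\frac N{2(P-1)\ln N}}\Big)=\exp(-e^{-y}).
\]
\end{theorem}

\begin{proof}
Let $a_N=s\sqrt N/\ell$, which is asymptotically equal to the scale in the statement.

\emph{Step 1: reduction to a maximum.} Overwhelmingly, $X_\bmu(\bn)=N\cG(\bn)+o(N)$ for all the terms in \eqref{eq:upper}. Hence, with probability tending to one, the maximum there is attained within a deterministic distance $\eps_N\to0$ of a maximizer of $\cG$. Nonzero points of $\cB_N$ have norm at least $\delta/2$, so exactly one block is nonzero. Let $\mathcal N$ be the set of points of $\cB_N$ within $\eps_N$ of $\bar n$, and put
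\[
X_\mu=\max_{n\in\mathcal N}X_\mu(n).
\]
Since $X_\mu(n)=X_\mu(-n)$, \eqref{eq:lower} and \eqref{eq:upper} give $\ln\tilde Z_N=\max_\mu X_\mu+O(\ln N)$ with probability tending to one. In Lemma~\ref{lem:gauss}(ii), test functions varying on the scale $a_N$ produce an error $O(1/a_N)$. It is thus enough to prove the theorem for $\max_\mu X_\mu$.

Given $G$, the $X_\mu$ are independent and identically distributed. The variable $X=X_1$ has a density, because $G_{1\dots1}$ enters it additively. Choose $b_N$ with $\Prob(X>b_N)=1/K$, and set
\[
\hat X=\frac{X-b_N}{a_N},\qquad T_N(y)=K\,\Prob(\hat X>y).
\]

\emph{Step 2: the tail of one class.} Let $Y_H=(X-\E_HX)/\sqrt N$ and $Y_x=(\E_HX-\E X)/\sqrt N$. Both are uniformly sub-Gaussian. The variable $(X-X_1(\bar n))/\sqrt N$ differs from a constant by at most $\max_{n\in\mathcal N}|\bar X_1(n)-\bar X_1(\bar n)|$. By \eqref{eq:equi} and a union bound this is overwhelmingly $o(\ell)$, and by Markov's inequality so is its $\E_H$-average. So by Lemma~\ref{lem:mdp}, $(Y_H,Y_x)/\ell$ satisfies the large deviation principle of two independent Gaussians with variances $s_H^2$ and $s_x^2$.

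It follows that $b_N=\E X+(s+o(1))\ell\sqrt N$. On the half-plane $\{y_1+y_2\ge s\}$ the rate function has the unique minimizer $(s_H^2/s,s_x^2/s)$. Together with the sub-Gaussian tail of $Y_H$, this gives
\begin{equation}\label{eq:cond}
\E[Y_H\mid\hat X>w]=(s_H^2/s+o(1))\,\ell\quad\text{locally uniformly in }w .
\end{equation}

We use the Gaussian covariance identity for Lipschitz functions,
\begin{equation}\label{eq:stein}
\Cov\big(g_1(G),g_2(G)\big)=\int_0^1\E\,\nabla g_1(G)\cdot\nabla g_2(G^t)\,dt .
\end{equation}
Almost surely $\nabla X(G)\cdot\nabla X(G^t)=N\langle V(R)\rangle_t$, where the two fields correspond to the maximizing points $n,n'\in\mathcal N$. Put $\Gamma=\int_0^1\E_{G'}\langle V(R)\rangle_t\,dt\in[0,v]$. The proof of \eqref{eq:Gamma} below, with a union bound over the polynomially many pairs $(n,n')$, shows that $\Gamma=s_H^2+o(1)$ overwhelmingly.

Given the data, apply \eqref{eq:stein} with $g_1=\int_y^{y'}\one\{\hat X>w\}dw$ and $g_2=X$. Averaging over the data gives
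\[
\E[\Gamma;\,y<\hat X\le y']=\frac s\ell\int_y^{y'}\E[Y_H;\hat X>w]\,dw .
\]
Therefore, uniformly in $y<y'$,
\begin{equation}\label{eq:hazard}
(s_H^2+o(1))\big(T_N(y)-T_N(y')\big)+o(1)=\frac s\ell\int_y^{y'}K\,\E[Y_H;\hat X>w]\,dw .
\end{equation}
By sub-Gaussianity the integrand is at most $C\ell\,T_N(w)+o(1)$ for all $w$. So $T_N(y)-T_N(y')\le C(y'-y)T_N(y)+o(1)$ when $y'-y\le1$. Since $T_N\ge1$ on $(-\infty,0]$ and $T_N(0)=1$, iteration with steps of a fixed small length yields
\begin{equation}\label{eq:apriori}
T_N(-y)\le2e^{C_0y}\quad\text{for all }y\ge0\text{ and large }N.
\end{equation}
Inserting \eqref{eq:cond} into \eqref{eq:hazard} gives $T_N(y)-T_N(y')=\int_y^{y'}T_N+o(1)$ locally uniformly. By Gronwall's lemma,
\begin{equation}\label{eq:tail}
T_N(y)\to e^{-y}.
\end{equation}

\emph{Step 3: overlaps of different classes.} Fix $n,n'\in\mathcal N$. From now on $\langle\cdot\rangle_t$ refers to the fields $\nabla U(n)\cdot x_i^1$ and $\nabla U(n')\cdot x_i^2$, which are independent and symmetric. Apply Lemma~\ref{lem:chaos} to typical data, as defined in Appendix~\ref{app:mdp}. Uniformly in $n,n'$,
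\begin{equation}\label{eq:t1}
\E\langle\one\{R^P>\eps\}\rangle_1\ \text{ is negligible for every }\eps>0 .
\end{equation}
For small $t$ we need a stronger bound. Let $D(t,\lambda)=\E\langle e^{\lambda NR^P}\rangle_t$ for $\lambda\ge0$. With replicas $\sigma^l,\tau^l$ and $R_{ll'}=R(\sigma^l,\tau^{l'})$, integration by parts gives
\[
\partial_tD=Nv\,\E\big\langle e^{\lambda NR_{11}^P}\big(R_{11}^P-R_{12}^P-R_{21}^P+R_{22}^P\big)\big\rangle_t\le2v\,\partial_\lambda D .
\]
Here we dropped the negative terms and used $\langle e^{\lambda NR^P}\rangle\langle R^P\rangle\le\langle R^Pe^{\lambda NR^P}\rangle$. At $t=0$, gauge symmetry makes $\sigma$ and $\tau$ independent and uniform under $\E\langle\cdot\rangle_0$, so $D(0,1/4)\le\sqrt2$. With $t_0=\min\{1/2,1/(16v)\}$ we obtain $D(t_0,1/8)\le\sqrt2$, and therefore
\begin{equation}\label{eq:t0}
\E\langle\one\{R^P>N^{-1/2}\}\rangle_{t_0}\le\sqrt2\,e^{-\sqrt N/8}.
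\end{equation}

\emph{Step 4: decorrelation.} Fix $y$ and $\omega>\max\{C_0,1\}$. Let
\[
\phi(w)=\min\{1,e^{\omega(w-y)}\},\qquad g(G)=\E[\phi(\hat X)\mid G].
\]
By \eqref{eq:apriori}, \eqref{eq:tail} and dominated convergence,
\begin{equation}\label{eq:mean}
K\,\E g=\int_0^\infty\omega e^{-\omega u}\,T_N(y-u)\,du\longrightarrow\frac\omega{\omega-1}e^{-y}.
\end{equation}
By the Hermite expansion, $A(t)=\E g(G)g(G^t)$ is a power series with nonnegative coefficients, and $A'(t)=\E\nabla g(G)\cdot\nabla g(G^t)$. Since $0\le\phi'\le\omega\phi\le\omega$, for every $\eps>0$
\[
A'(t)\le C\ell^2\Big(\eps A(t)+\sum_{n,n'\in\mathcal N}\E\langle\one\{R^P>\eps\}\rangle_t\Big).
\]
Also $A(1)\ge A(t)\ge A(0)\ge K^{-2}/C$. Thus \eqref{eq:t1} and \eqref{eq:t0} give
\[
A'(1)=o(\ell^2)A(1),\qquad A'(t_0)\le C\ell^2N^{-1/2}A(1).
\]
By H\"older's inequality for the series, uniformly in $u\in[0,1/2]$,
\[
A'(t_0^u)\le A'(t_0)^uA'(1)^{1-u}\le o(\ell^2)N^{-u/2}A(1).
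\]
As $A'$ is nondecreasing and $\ell^2=O(\ln N)$,
\[
\Var g=A(1)-A(0)\le A'(\sqrt{t_0})+|\ln t_0|\int_0^{1/2}A'(t_0^u)\,du=o(1)\,A(1).
\]
Hence $\Var g=o((\E g)^2)$, and $Kg$ converges in $L^2$ to the limit in \eqref{eq:mean}.

Finally let $\Pi=K\Prob(\hat X>y\mid G)$. We have $\Pi\le Kg$ and $\E\Pi\to e^{-y}$, so $\limsup\E|\Pi-e^{-y}|\le2e^{-y}/(\omega-1)$. Letting $\omega\to\infty$ shows that $\Pi\to e^{-y}$ in $L^1$. Therefore
\[
\Prob\big(\max_\mu X_\mu\le b_N+a_Ny\big)=\E(1-\Pi/K)^K\to\exp(-e^{-y}).\qedhere
\]
\end{proof}

\subsection{Limiting cases: clean examples and large datasets}

In these two regimes the single-archetype phase fills the retrieval region up to a null set. No bound on the load is imposed.

\begin{corollary}\label{cor:single}
There is a constant $C_P$, depending only on $P$, with the following property. Let $\beta_0>0$. Suppose that $r=1$, or else that $M\ge C_P(1+\beta_0)^4$ and, in the unsupervised protocol, also $Mr^P\ge C_P\beta_0$. Then almost every $(\alpha,\beta)$ of the retrieval region with $\beta<\beta_0$ lies in the single-archetype phase, and $\bar n$ has equal coordinates. At all these points the Gumbel law of Theorem~\ref{thm:gumbel} holds.
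\end{corollary}

The proof is in Appendix~\ref{app:single}.

\begin{remark}
Replica symmetry is broken in part of this region. Let $r=1$, fix $\gamma<1/(4\ln2)$ and let $\beta\to\infty$. We have $f\ge\beta'/2$ and $\cP(0)\le\ln2+\beta'\sqrt{\gamma\ln2}$. So the point is in the retrieval region and $|h|$ is of order $\beta$. If the Parisi measure were a point mass at $q_0$, the first relation in (P3) would give $q_0\to1$. Then $V''(q_0)\E\cosh^{-4}(h+z)$ would be of order $\beta$, contradicting the second.
\end{remark}

\section{Conclusions and outlooks}
\label{sec:concl}

For even $P\ge4$, the free energy of the supervised and unsupervised networks converges to a full-RSB variational formula, with no assumption on the order parameters. The competition among archetypes adds a term of order $\sqrt{\ln N/N}$, with coefficient \eqref{eq:kappa}. When a single archetype is retrieved, it also makes the fluctuations of $\ln Z_N$ Gumbel, and smaller by a factor of order $\sqrt{\ln N}$ than those of a single retrieval state.

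Some questions remain open. Formula \eqref{eq:main} contains the finite-size free energy $\cP_N$ of the Gaussian spin glass. Replacing it by $\cP$ requires a rate $o(\sqrt{\ln N/N})$ in the Parisi formula, which we prove only under the condition of Corollary~\ref{cor:explicit}. In the phases of Remark~\ref{rem:multi} we obtain the second-order term but not the limit law. Odd $P$ is excluded because we use the convexity of $U$ and $V$. Finally, our results concern equilibrium, and do not describe the metastable retrieval states that also appear in the phase diagrams of \cite{AAAB}.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:gauss}}
\label{app:gauss}

For fixed $\sigma$ the vector $\sqrt N\hat n^\mu(\sigma)$ is sub-Gaussian, so $\Prob(\sigma\in\Omega_\mu)\le2de^{-\delta^2N/C}$. Let $\mathsf L=\max_\sigma\#\{\mu:\sigma\in\Omega_\mu\}$. By independence of the classes, $\Prob(\mathsf L\ge L)\le2^N(2dKe^{-\delta^2N/C})^L$. This proves (i) for $L$ large, and also $\E\mathsf L\le C$.

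Put $e_\mu=\mathcal E_\mu-W_\mu$. Counting the terms with a repeated index gives $|\mathcal E_\mu-NU(\hat n^\mu)|\le C$. Thus $|e_\mu|\le C$ on $\Omega_\mu$, and $|e_\mu|\le C+C\delta^{P-2}N|\hat n^\mu|^2$ everywhere. In the expansion of $\E\mathcal E_\mu(\sigma)^8$, only the $O(N^{4P})$ terms in which no site occurs exactly once survive. Hence, for small $\delta$ and every $\sigma$,
\begin{equation}\label{eq:mom}
\E e^{8|e_\mu(\sigma)|}\le C,\qquad \E e_\mu(\sigma)^8\le CN^{8(1-P/2)}.
\end{equation}
Further, $\E\mathcal E_\mu(\sigma)=0$ and
\begin{equation}\label{eq:cov}
\E\,\mathcal E_\mu(\sigma)\mathcal E_\mu(\tau)=\frac{\beta^2\sum_{a,b}(\E x_ax_b)^P}{d^2N^{2P-2}}\sum_{i_1<\dots<i_P}\prod_l\sigma_{i_l}\tau_{i_l}=\frac{NV(R(\sigma,\tau))+O(1)}K .
\end{equation}
Passing from $\mathcal E_\mu$ to $e_\mu$ changes these two moments by exponentially small amounts.

Write $H=\sum_\mu g_\mu$, with independent copies $g_\mu$ of $H/\sqrt K$. They also satisfy \eqref{eq:mom}. We replace $e_\mu$ by $g_\mu$ for $\mu=1,\dots,K$ in turn, keeping all the $W_\mu$. Normalize the three derivatives of $\phi$ to be at most one. It suffices to show that each replacement costs $C/K$.

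Let $\langle\cdot\rangle$ and $Z^\circ$ be the Gibbs average and partition function of the current system with class $\mu$ removed entirely. Drop the index $\mu$, and for a function $y$ of $\sigma$ define
\[
\Lambda(y)=\phi\big(\ln Z^\circ+\ln\langle \exp y\rangle\big),\qquad \mathsf D(y)=\Lambda(y+W)-\Lambda(y)-\Lambda(W)+\Lambda(0).
\]
The cost of the replacement is $\E[\Lambda(e)-\Lambda(g)]+\E[\mathsf D(e)-\mathsf D(g)]$.

For the first term, expand $t\mapsto\Lambda(ty)$ to second order at $0$. The variables $e,g$ are independent of $\langle\cdot\rangle$ and $Z^\circ$, so by \eqref{eq:cov} the expected Taylor polynomials differ by $O(1/K)$. On $[0,1]$ the third derivative is at most $C\langle|y|^3\exp|y|\rangle\langle\exp|y|\rangle$. By \eqref{eq:mom} its mean is $O(N^{3-3P/2})=O(1/K)$, since $P\ge4$.

For the second term, consider the event that $\langle\exp|e|\rangle\le2$ and $\max_\sigma|g|\le1$. By \eqref{eq:mom}, Markov's inequality for $(\exp|e|-1)^4$ and a Gaussian union bound, its complement has probability $O(N^{4-2P})$. Since always $|\mathsf D|\le2\max W\le CN$, the complement contributes $O(1/K)$.

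On the event, let $w=\langle\exp W\rangle-1\ge0$ and $y\in\{e,g\}$. As $y$ is bounded on $\Omega$,
\[
\langle\exp y\rangle\asymp1,\qquad \langle\exp(y+W)\rangle-\langle\exp y\rangle=\langle(\exp W-1)\exp y\rangle\asymp w ,
\]
where $\asymp$ means equality up to constant factors. It follows that $|\mathsf D(y)|\le C\min\{w,1\}$. It also follows that the Gibbs probability of $\Omega_\mu$ is at least $\min\{w,1\}/C$, both before and after the replacement. In one of these two systems, class $\mu$ belongs to a group of at least $K/2$ exchangeable classes. In that system the mean Gibbs probability of $\Omega_\mu$ is at most $2\E\mathsf L/K$. This proves (ii). \qed

\subsection{Proof of Lemma~\ref{lem:chaos}}

We recall the two-dimensional Guerra--Talagrand bound, see \cite[Theorem 15.7.3]{TalBook} and \cite{ChenVar}. For $u\in[-1,1]$ with sign $\iota$, let
\[
\mathsf T(q)=V''(q)\begin{pmatrix}1&\iota t\one_{q<|u|}\\ \iota t\one_{q<|u|}&1\end{pmatrix}.
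\]
For a distribution function $\hat\zeta$ and $\lambda\in\R$, let $\Psi$ solve
\[
\partial_q\Psi+\tfrac12\operatorname{tr}(\mathsf T\nabla^2\Psi)+\tfrac12\hat\zeta\,\nabla\Psi\cdot\mathsf T\nabla\Psi=0,\qquad \Psi(1,y_1,y_2)=\ln\sum_{\sigma,\tau=\pm1}e^{\sigma y_1+\tau y_2+\lambda\sigma\tau}.
\]
If $Z(u)$ is the partition function of the pair restricted to $R=u$, then
\begin{equation}\label{eq:GT}
\frac1N\E_H\ln Z(u)\le\frac1N\sum_i\Psi(0,h_i,h_i')-\lambda u-\int_0^1\hat\zeta\,qV''\,(1+t\one_{q<|u|})\,dq .
\end{equation}
For fixed $(\hat\zeta,\lambda)$ the right side is continuous in $u$, uniformly in $N$. We show that for each $u\ne u_t$ its limit can be made strictly smaller than $2\cP(h)$. Let $\zeta$ be the Parisi minimizer and $\bar\Psi=\Phi(q,y_1)+\Phi(q,y_2)$.

If $|u|\le q_0$, take $\hat\zeta=\zeta$. For $q\ge q_0$ and $\lambda=0$ we have $\Psi=\bar\Psi$. There we also have $\partial_\lambda\Psi=\Phi'(q,y_1)\Phi'(q,y_2)$, since this product solves the linearized equation. On $[0,q_0)$ the equation is linear. So the limit of the right side of \eqref{eq:GT} equals $2\cP(h)$ at $\lambda=0$, with $\lambda$-derivative $\cC'(tV'(u))-u\ne0$. A small $\lambda$ of the appropriate sign gives the claim.

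If $|u|>q_0$, take $\lambda=0$ and $\hat\zeta=\zeta/(1+t\one_{q<|u|})$. The integral in \eqref{eq:GT} becomes $\int\zeta qV''dq$, and $\Psi=\bar\Psi$ for $q\ge|u|$. For $q<|u|$, inserting $\bar\Psi$ into the equation leaves the remainder $-\mathsf S$, where
\[
\mathsf S(q,y)=\frac{t\,\zeta(q)V''(q)}{2(1+t)}\big(\Phi'(q,y_1)-\iota\Phi'(q,y_2)\big)^2 .
\]
By It\^o's formula, $(\bar\Psi-\Psi)(0,y)=\E\int_0^{|u|}\mathsf S(q,\mathsf Y_q)\,dq$, where $\mathsf Y_0=y$ and
\[
d\mathsf Y=\tfrac12\hat\zeta\,\mathsf T(\nabla\Psi+\nabla\bar\Psi)\,dq+\mathsf T^{1/2}d\mathsf B
\]
for a planar Brownian motion $\mathsf B$. Now $\zeta>0$ on $(q_0,|u|)$, and $\Phi'$ is odd and strictly increasing. So the expectation is positive unless $\mathsf Y^1-\iota\mathsf Y^2$ vanishes on this interval almost surely. For $t<1$ this process has nonzero quadratic variation. For $t=1$ it is the constant $y_1-\iota y_2$. In both cases $\E\Psi(0,h,h')<2\E\Phi(0,h)$, as claimed.

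By compactness the gap is uniform over $|u-u_t|\ge\eps$. The overlap takes at most $N+1$ values, and the unrestricted free energy of the pair tends to $2\cP(h)$. Gaussian concentration completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:site}}

Let $\bm w=\bh/|\bh|_2$ and $m(\sigma)=\bm w\cdot\sigma/\sqrt N\in[-1,1]$. Apply \eqref{eq:der} with $g=h$, the exponential Chebyshev inequality and Gaussian concentration. For every $\eps>0$ and large $N$ we get
\begin{equation}\label{eq:m}
\E_H\langle\one\{|m-\bar m|>\eps\}\rangle\le e^{-N/C(\eps)},\qquad \bar m=\frac{\E\,h\,\Phi'(0,h)}{(\E h^2)^{1/2}}>0 .
\end{equation}
The tensors $\bm e_i\otimes\bm w^{\otimes(P-1)}$, $i\le N$, are orthonormal. The components $y_i$ of $G$ along them are independent standard Gaussians, and they contribute
\[
\sqrt v\,m(\sigma)^{P-1}\sum_iy_i\sigma_i
\]
to $H(\sigma)$. The function $\mathcal F(\bm y)=\E_H[F(\bh)\mid\bm y]$ is convex, is symmetric in the coordinates in $I$, and satisfies $|\partial_i\mathcal F|\le\sqrt v$.

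Put $\tau=u/(\sqrt v\,\bar m^{P-1})$. Shifting $y_i$ by $\tau$ adds $u(m/\bar m)^{P-1}\sigma_i$ to the Hamiltonian. By \eqref{eq:m}, the quantity in the lemma therefore differs by $o(1)$ from
\[
\Delta_N=\E\mathcal F(\bm y+\tau\bm e_i)-\E\mathcal F(\bm y)=\E\big[\partial_i\mathcal F(\bm y)\,\psi(y_i)\big],\qquad \psi(y)=\int_0^\tau e^{ty-t^2/2}dt .
\]
The second equality is a Gaussian change of variables.

For $\lambda\in(0,1)$, let $S_\lambda$ be the increasing map that carries $\mathcal N(0,1)$ to $(1-\lambda)\mathcal N(0,1)+\lambda\mathcal N(\tau,1)$. Differentiating the identity between the two distribution functions gives $(S_\lambda(y)-y)/\lambda\to\psi(y)$ as $\lambda\downarrow0$. These quotients and $\psi$ all have the sign of $\tau$ and Gaussian mean $\tau$. By Scheff\'e's lemma the convergence holds in $L^1$.

Applying $S_\lambda$ to the coordinates in $I$ produces a vector distributed as $\bm y+\tau\bm b$. Here the $b_i$, $i\in I$, are Bernoulli$(\lambda)$ variables independent of everything else, and $b_i=0$ outside $I$. By convexity of $\mathcal F$,
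\begin{equation}\label{eq:transport}
\E\mathcal F(\bm y+\tau\bm b)-\E\mathcal F(\bm y)\ge\sum_{i\in I}\E\big[\partial_i\mathcal F(\bm y)(S_\lambda(y_i)-y_i)\big]\ge\lambda|I|\,\big(\Delta_N-\varrho(\lambda)\big),
\end{equation}
where $\varrho(\lambda)$ does not depend on $N$ and tends to $0$ with $\lambda$.

We bound the left side from above. With probability tending to one, $\sum_ib_i\le2\lambda N$, and then the shift by $\tau\bm b$ changes the Hamiltonian by at most $C\lambda N$. If $\lambda$ is small in terms of $\eps$, \eqref{eq:m} shows that the shifted Gibbs measure is still concentrated on $|m-\bar m|\le\eps$. On that set the change equals $u\,\bm b\cdot\sigma+O(\eps\lambda N)$. Guerra's bound, with the Parisi measure of $h$, now gives
\[
\frac1N\E\mathcal F(\bm y+\tau\bm b)\le\frac1N\E F(\bh+u\bm b)+C\eps\lambda+o(1)\le\cP(h)+\lambda p\big(\Phi(0,\bar h+u)-\Phi(0,\bar h)\big)+C\eps\lambda+o(1).
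\]
Also $N^{-1}\E\mathcal F(\bm y)\to\cP(h)$. Divide \eqref{eq:transport} by $\lambda|I|$ and let $N\to\infty$, then $\lambda\downarrow0$, then $\eps\downarrow0$. \qed

\subsection{Proof of Lemma~\ref{lem:mdp}}
\label{app:mdp}

For each possible value of $(x^1,\dots,x^m)$, count the sites at which it occurs. Let $\mathsf Q$ be the largest deviation of these counts from their means, so that $\mathsf Q/\sqrt N$ is sub-Gaussian. Call the data \emph{typical} if $\mathsf Q\le N^{3/4}$. An asymptotic statement valid along every sequence of typical data holds uniformly over typical data, as one sees by choosing the worst sequence.

Atypical data have negligible probability. All the variables in the lemma are centred and sub-Gaussian, so the exponential moments in question lie between $1$ and $N^C$. By the Cauchy--Schwarz inequality, negligible events may be discarded from them.

\emph{The couplings.} Fix typical data, a pair $j,j'$ and $\eps>0$. Let $\mathcal I_N$ be the set of $t\in(0,1)$ for which $\E_H\langle\one\{|R-u_t|\ge\eps\}\rangle_t\le e^{-\sqrt N}$. By Lemma~\ref{lem:chaos} each $t$ eventually belongs to $\mathcal I_N$, so the measure of $\mathcal I_N$ tends to one. Integrating over $\mathcal I_N$ and using Markov's inequality, we find
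\begin{equation}\label{eq:Gamma}
\Gamma_{jj'}:=\int_0^1\E_{G'}\langle V(R)\rangle_t\,dt=c_H(h^j,h^{j'})+o(1)\quad\text{overwhelmingly.}
\end{equation}
Let $Y=N^{-1/2}\sum_j\lambda_j(F_j-\E_HF_j)$ and $\Sigma=\sum_{j,j'}\lambda_j\lambda_{j'}c_H(h^j,h^{j'})$. By \eqref{eq:stein} and \eqref{eq:Gamma}, uniformly in $0\le w\le\ell$,
\[
\frac d{dw}\E_He^{wY}=w\sum_{j,j'}\lambda_j\lambda_{j'}\E_H\big[\Gamma_{jj'}e^{wY}\big]=w\,(\Sigma+o(1))\,\E_He^{wY}.
\]
Hence $\ln\E_He^{\ell Y}=(\Sigma/2+o(1))\ell^2$, uniformly over typical data.

\emph{The data.} The quantity $\E_HF_j$ depends only on the counts. In typical data, change the value at one site from $\mathsf x$ to $\mathsf x'$. Both values occur with positive density, so Lemma~\ref{lem:site} applies to this change and to its reverse. Thus $\E_HF_j$ changes by
\[
\Phi(0,h^j(\mathsf x'))-\Phi(0,h^j(\mathsf x))+o(1).
\]
If $h^j\equiv0$ this is trivially true. Any typical counts can be reached from a fixed rounding of the mean counts by $O(1+\mathsf Q)$ such changes, passing only through typical counts. So, uniformly over typical data,
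\[
\E_HF_j=\mathrm{const}_N+\sum_i\Phi\big(0,h^j(x_i^1,\dots,x_i^m)\big)+o(1)(1+\mathsf Q).
\]
After centring and division by $\sqrt N$, the sums are moderately Gaussian with covariance $c_x$, since their terms are bounded, independent and identically distributed. By H\"older's inequality the last term does not affect the limit. Conditioning on the data and combining the two parts proves the lemma. \qed

\subsection{Proof of Corollary~\ref{cor:explicit}}
\label{app:explicit}

The inequality follows from Theorem~\ref{thm:main}, $\cG_N\le\cG$ and the continuity of $\kappa$. For equality it suffices to show that $\cP_N(h)\ge\cP(h)-C/N$ when $4V''(1)<1$. We use Lata\l a's argument \cite[Sec.~1.4]{TalBook}.

Let $z_i$ be independent standard Gaussians, and let $q\in[0,1]$ solve $q=\E\tanh^2(h+z_1\sqrt{V'(q)})$. Consider the Hamiltonian
\[
\sqrt t\,H(\sigma)+\sum_i\big(\sqrt{(1-t)V'(q)}\,z_i+h_i\big)\sigma_i,
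\]
with averaged Gibbs measure $\nu_t$. Put $\Delta(R)=V(R)-V(q)-V'(q)(R-q)$, so that $0\le\Delta\le\frac12V''(1)(R-q)^2$. Write $\Delta_{ll'}$ for its value at the overlap of two replicas. By integration by parts, $\cP_N(h)$ equals the Parisi functional at $\delta_q$ minus $\frac12\int_0^1\nu_t(\Delta_{12})dt$. For $\lambda\ge0$ one also finds
\[
\partial_t\nu_t\big(e^{\lambda N\Delta_{12}}\big)=N\nu_t\big(e^{\lambda N\Delta_{12}}(\Delta_{12}-4\Delta_{13}+3\Delta_{34})\big)\le4\,\partial_\lambda\nu_t\big(e^{\lambda N\Delta_{12}}\big).
\]
Choose $4<\lambda_0<1/V''(1)$. Under $\nu_0$ the overlap is an average of independent signs of mean $q$. Therefore
\[
\nu_t\big(e^{(\lambda_0-4t)N\Delta_{12}}\big)\le\nu_0\big(e^{\lambda_0N\Delta_{12}}\big)\le(1-\lambda_0V''(1))^{-1/2}.
\]
Jensen's inequality gives $\nu_t(\Delta_{12})\le C/N$. \qed

\subsection{Proof of Corollary~\ref{cor:single}}
\label{app:single}

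Let $\cG(\bn)=f$, $h=h_{\bn}$ and $\theta^j=\nabla U(n^j)$. As a function of $\theta^j$, the quantity $(P-1)U(n^j)$ is the Legendre transform of $U$, and its gradient is $n^j$. So \eqref{eq:der} gives the self-consistency equations
\begin{equation}\label{eq:self}
n^j=\E\,x^j\Phi'(0,h).
\end{equation}

\emph{The coordinates of each block are equal.} This concerns only the unsupervised protocol. Exchanging $x^j_a$ and $x^j_b$ preserves the law of the data and changes $h$ by $-(\theta^j_a-\theta^j_b)(x^j_a-x^j_b)$. From \eqref{eq:self}, $0<\Phi''\le1$ and $|n^j_a|\le\cR^{-1/2}$ we get
\[
|n^j_a-n^j_b|\le\tfrac12\E(x_a-x_b)^2\,|\theta_a^j-\theta_b^j|\le\frac{\beta'P(P-1)(1-r^2)}{2M\cR^{P/2}}\,|n^j_a-n^j_b| .
\]
As $\cR\ge r^2$, our hypotheses make the factor smaller than one, so $n_a^j=n_b^j$.

In both protocols we may now identify each block with a number $n_j$. Then $h=\sum_j\theta_j\bar x^j$, where $\theta_j=\frac{\beta'P}2n_j^{P-1}$ and $\bar x=d^{-1}\sum_ax_a$ has unit variance. By \eqref{eq:self} and Bessel's inequality, $\sum_jn_j^2\le1$, so $|\theta|_1\le\beta'P/2$. Subtracting $\Phi'(0,h-\theta_j\bar x^j)$ inside \eqref{eq:self} gives $|n_j|\le|\theta_j|$. Every nonzero $n_j$ therefore satisfies $|n_j|\ge n_{\min}:=(2/(\beta'P))^{1/(P-2)}$.

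\emph{At most one block is nonzero.} For a step function $\zeta$, the function $w=\Phi_\zeta'''$ is odd in $y$ and solves
\[
\partial_qw+\tfrac12V''\big(w''+2\zeta\Phi_\zeta'w'+6\zeta\Phi_\zeta''w\big)=0 .
\]
At $q=1$ it is nonpositive for $y\ge0$. By the Feynman--Kac formula on the half-line, the same holds at $q=0$. Gaussian convolution preserves this property. Hence, for every Gaussian convolution $\tilde\Phi$ of $\Phi_\zeta(0,\cdot)$, the ratio $\tilde\Phi'(y)/y$ is nonincreasing on $y>0$, and $y\mapsto\tilde\Phi(\sqrt y)$ is concave. By approximation this holds for every $\zeta$.

Let $\tilde x^j=(\xi^j+\sqrt\rho\,z^j)/\sqrt{1+\rho}$, with independent uniform signs $\xi^j$ and standard Gaussians $z^j$. The formula for $\cP$ makes sense for these unbounded fields. Integrating out the $z^j$ and applying Jensen's inequality to $(\sum_j\theta_j\xi^j)^2$ gives
\[
\cP\Big(\sum_j\theta_j\tilde x^j\Big)\le\cP\big(|\theta|_2\,\tilde x^1\big).
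\]
By the Berry--Esseen bound in the Wasserstein distance, $\bar x$ and $\tilde x$ can be coupled so that $\eps_M:=\E|\bar x-\tilde x|\le C/(M\sqrt{\cR})\le C/\sqrt M$, with $C$ universal. For $r=1$ we have $\eps_M=0$. Since $|\Phi_\zeta'|\le1$,
\[
\cP(h)\le\cP(|\theta|_2\,\bar x)+\beta'P\eps_M .
\]
The field $|\theta|_2\bar x$ belongs to the single block $n_*$ with $n_*^P=|(n_j^P)_j|_p$, where $p=2(P-1)/P>1$. If two blocks are nonzero, the triangle inequality gives $\sum_jn_j^P-n_*^P\ge(2-2^{1/p})n_{\min}^P$. Then
\[
\cG(n_*)-\cG(\bn)\ge\frac{\beta'}2\Big((P-1)(2-2^{1/p})\,n_{\min}^P-2P\eps_M\Big).
\]
Because $P/(P-2)\le2$, this is positive when $r=1$ or $M\ge C_P(1+\beta_0)^4$. That contradicts the maximality of $\bn$.

\emph{Uniqueness.} We have shown that
\[
f=\max_{\theta\ge0}\big\{\cP(\theta\bar x)-\varpi\,\theta^{P/(P-1)}\big\},\qquad \varpi=\frac{P-1}P\Big(\frac{\beta'P}2\Big)^{-1/(P-1)}.
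\]
For fixed $v$ the right side is convex in $\varpi$, hence differentiable outside a countable set. At a point of differentiability all maximizers have the same value of $\theta^{P/(P-1)}$, so the maximizer is unique. In the retrieval region it is not zero. The map $(\alpha,\beta)\mapsto(v,\varpi)$ is a diffeomorphism, so Fubini's theorem completes the proof. \qed

\end{document}
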